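# Limits of the LTI Approximation for Intelligent Deferrable Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the randomized control architecture of Meyn, Barooah, Bušić, Chen and Ehren, the grid operator designs its controller from a linear time-invariant (LTI) approximation of a mean-field model. We determine, in the worst case over loads, how large the broadcast signal may be and how long the approximation lasts.

The load is a finite, irreducible and aperiodic Markov chain with power consumption in $[0,1]$, and the population starts in nominal equilibrium. Let $\tau$ be the $L^2$ relaxation time, $\pi_{\min}$ the smallest stationary probability, and $\ell=\log(\tau/\pi_{\min})$. For any signal of amplitude $\varepsilon$, with $\varepsilon\tau$ below an absolute constant, the error is $O((\varepsilon\tau)^2)$ for $\exp(c/(\varepsilon\tau))$ relaxation times. The same bound holds for all time if also $\varepsilon\tau\le c\,\ell^{-3/5}$. For signals with $J\ge2$ values, the latter condition relaxes to $\varepsilon\tau\le c\max\{(J\ell)^{-1/2},\ell^{-3/5}\}$.

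We then construct non-reversible on/off loads showing that, apart from the constants $c$, neither the horizon nor the thresholds can be improved. In these examples a small periodic signal that always asks for more power reduces average consumption from at least $1/4$ to almost zero.

## I. Introduction

A large population of flexible loads can help to balance a power grid, provided the balancing authority (BA) can predict how it will respond. In the architecture of [1], the BA broadcasts a scalar $\zeta_t$ and each load makes a random transition according to a matrix $P_{\zeta_t}$. This matrix solves an optimal control problem of the type introduced by Todorov [2], in which the present value of the signal is a permanent reward for consumption. The aggregate is nonlinear in the signal, and the BA works with its linearization.

The error of this linearization at time $t$ is given in [1] as $O(\zeta_0^2+\cdots+\zeta_t^2)$, with a constant that depends on the load. Regulation is supplied continuously, so a bound that does not grow with time is needed. The dependence on the load also matters, because nearly deterministic loads have very rare states. The symmetric pool model of [1] has 96 states, and its smallest stationary probability is at most $2^{-24}(24!/24^{24})^6<10^{-63}$.

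One might expect the approximation to be accurate whenever the amplitude $\varepsilon$ is small compared with the relaxation rate $1/\tau$. We prove that this is so for an exponentially long time, with constants that do not depend on the load. We also show that it can fail afterwards. The largest value of $\varepsilon\tau$ that is safe for all time, for every load with a given bound on $\ell=\log(\tau/\pi_{\min})$, is of order $\ell^{-3/5}$.

The failure comes from the way the load plans. In our example it holds a booking for a future run. It exchanges this booking for one that is better if the present signal persists. The signal then changes, and the load exchanges again. The run is almost never started.

The closest earlier work is that of Chen, Bušić and Meyn [5], who obtain second-order steady-state expansions for a chain driven by a small stationary input. There the chain is fixed, and the dependence of the admissible amplitude on the chain is not determined. The papers [3], [4] establish passivity of the linearization under additional assumptions, but do not bound its error. General perturbation bounds require the transition matrices to be close, either row by row [6] or as operators on $L^2$ [7]. Such closeness does not follow from smallness of $\varepsilon\tau$, since the optimal policy can change greatly at rare states. Response formulae for time-dependent chains are obtained in [8] under a uniform contraction assumption.

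It is well known that alternating between well-behaved chains can produce very different behavior. Examples include Parrondo's games [9], walks on evolving graphs [10], and the unstable pairs of Saloff-Coste and Zúñiga [11]. What is new here is the sharp size of this effect for the optimal family $\{P_\zeta\}$. The upper bounds use two standard tools: analytic perturbation of an eigenvector, as in [12], and stopping arguments from the theory of BMO martingales [13], [14]. The exponent $3/5$ comes from a relative entropy bound, Proposition 2.6.

Section II states the results and proves the upper bounds. The example is constructed in Section III, and Section IV lists open questions. The eigenvector estimates are proved in the Appendix.

## II. Accuracy of the linear model

### A. Load model and main results

A *load* consists of an irreducible and aperiodic transition matrix $P=P_0$ on a finite set $\mathsf X$ with at least two elements, and a function $\mathcal U:\mathsf X\to[0,1]$. The invariant distribution is $\pi$, and $y^0=\pi(\mathcal U)$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

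Let $\widehat P_\zeta(x,x')=e^{\zeta\mathcal U(x)}P(x,x')$. Denote its Perron eigenvalue by $\lambda_\zeta=e^{\eta_\zeta}$ and its positive eigenvector by $v_\zeta$, with $\pi(v_\zeta)=1$. The design of [1] is
$$P_\zeta(x,x')=\frac{P(x,x')\,v_\zeta(x')}{Pv_\zeta(x)}. \tag{1}$$
Since $\eta_\zeta$ lies between $0$ and $\zeta$,
$$e^{-|\zeta|}v_\zeta\le Pv_\zeta\le e^{|\zeta|}v_\zeta. \tag{2}$$

The mean-field model and its linearization [1, Prop. II.4] are, in terms of row vectors,
$$\begin{aligned}
\mu_{t+1}&=\mu_tP_{\zeta_t}, & \mu_0&=\pi, & y_t&=\mu_t(\mathcal U),\\
\Phi_{t+1}&=\Phi_tP+\zeta_t\,\pi\mathcal E, & \Phi_0&=0, & \gamma_t&=\Phi_t(\mathcal U).
\end{aligned}$$
Here $\mathcal E(x,x')=P(x,x')[H(x')-PH(x)]$, and $H=\frac{d}{d\zeta}v_\zeta|_{\zeta=0}$ solves Poisson's equation. The signal is any deterministic sequence with $|\zeta_t|\le\varepsilon$. This includes signals of that amplitude generated by feedback in the mean-field model.

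Write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and for the induced operator norm. For a random variable, it denotes the $L^p$ norm under the stationary nominal chain. Let $\Pi$ be the matrix with all rows equal to $\pi$, and define
$$\tau=\min\{m\ge1:\|P^m-\Pi\|_2\le\tfrac14\},\qquad \ell=\log(\tau/\pi_{\min}),\qquad \delta=\varepsilon\tau .$$
For $2\le J\le\infty$ put
$$\rho(\ell,J)=\max\{(J\ell)^{-1/2},\ \ell^{-3/5}\}.$$

**Theorem 2.1.** *There are $c,C$ such that the following hold for every load and signal with $\delta\le c$.*

*(i) We have $|\gamma_t|\le C\delta$ for all $t$, and*
$$|y_t-y^0-\gamma_t|\le C\delta^2 \tag{3}$$
*for $0\le t\le\tau e^{c/\delta}$.*

*(ii) If the signal takes at most $J$ values, $2\le J\le\infty$, and $\delta\le c\,\rho(\ell,J)$, then (3) holds for all $t\ge0$.*

The power $\delta^2$ cannot be improved. For a two-state on/off load with $P=\Pi$ we have $\tau=1$ and $y_1=y^0e^{\zeta_0}/(1-y^0+y^0e^{\zeta_0})$, which has a nonzero quadratic term unless $y^0=1/2$. The next result shows that the restrictions on $t$ and $\delta$ are also needed.

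**Theorem 2.2.** *There are $C$ and $n_0$ with the following property. For all integers $J\ge2$ and $n\ge\max(J^3,n_0)$, there is a load with $\mathcal U\in\{0,1\}$ and at most $Cn^4$ states, and a strictly positive signal of period $J$, such that*
$$y^0\ge\tfrac14,\qquad \tau\le17J,\qquad \ell\le Cn^2/J,\qquad \delta\le C/n,$$
*and, for some integer $T\le e^{Cn}$,*
$$\frac1T\sum_{t=t_0}^{t_0+T-1}y_t\le e^{-n}\qquad\text{for every }t_0\ge0. \tag{4}$$

For this load and signal, the linear model predicts consumption of at least $1/4-C/n$ at all times.

To compare the two theorems, call the approximation *valid at time $t$* if $|y_t-y^0-\gamma_t|\le1/10$. Define two worst-case quantities:

- $T^*(\delta)$ is the supremum of those $s$ for which it is valid at all $t\le s\tau$, for all loads and signals with $\varepsilon\tau\le\delta$.
- $\delta^*(\bar\ell,J)$ is the supremum of those $\delta$ for which it is valid at all times, for all loads with $\ell\le\bar\ell$ and all signals with at most $J$ values and $\varepsilon\tau\le\delta$.

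**Corollary 2.3.** *For all sufficiently small $\delta$, all sufficiently large $\bar\ell$, and all $2\le J\le\infty$,*
$$e^{c/\delta}\le T^*(\delta)\le e^{C/\delta},\qquad c\,\rho(\bar\ell,J)\le\delta^*(\bar\ell,J)\le C\rho(\bar\ell,J).$$

*Proof.* The lower bounds follow from Theorem 2.1. Let $C_*$ be the constant of Theorem 2.2. For large $n$, the approximation in that theorem is invalid at some $t<T$. Taking $J=2$ and $n=\lceil C_*/\delta\rceil$ gives the upper bound on $T^*$.

For $\delta^*$, apply Theorem 2.2 with period $J'=\min\{J,\lfloor(\bar\ell/C_*)^{1/5}\rfloor\}$ and $n=\lfloor(J'\bar\ell/C_*)^{1/2}\rfloor$. Then $n\ge J'^3$, the load has $\ell\le\bar\ell$, and $\varepsilon\tau\le C_*/n\le C\rho(\bar\ell,J)$. ∎

The proof of Theorem 2.1 occupies the rest of this section.

### B. Approximations over one relaxation time

The eigenvector need not be uniformly close to $1$, but it is close in high moments. The following is proved in the Appendix.

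**Proposition 2.4.** *For each integer $p\ge2$, the pair $(\lambda_z,v_z)$ extends analytically to a neighborhood of the complex disc $|z|\le c/(p\tau)$. On this disc,*
$$\|v_z-1\|_p\le Cp\tau|z|\le1,\qquad |v_z-Pv_z|\le C|z|\,|v_z|,\qquad |\lambda_z-1-y^0z|\le C\tau|z|^2. \tag{5}$$
*For real $|\zeta|\le c/\tau$, the functions $v^{(s)}_\zeta=\widehat P_\zeta^{\,s}1/\pi(\widehat P_\zeta^{\,s}1)$ satisfy*
$$\|v_\zeta^{(s)}-v_\zeta\|_2\le4\cdot2^{-s/(2\tau)},\qquad s\ge0. \tag{6}$$

Let $X_0,\dots,X_\tau$ be the stationary nominal chain, with natural filtration $\{\mathcal F_t\}$. The likelihood ratio of the controlled chain and its linear term are
$$Z^\circ=\prod_{t<\tau}\frac{v_{\zeta_t}(X_{t+1})}{Pv_{\zeta_t}(X_t)},\qquad \Gamma=\sum_{t<\tau}\zeta_t[H(X_{t+1})-PH(X_t)].$$
We modify $Z^\circ$ by switching off the control on a rare event.

**Lemma 2.5.** *If $\delta\le c$, there is an $\mathcal F_\tau$-measurable $Z>0$ with $\mathsf E[Z\mid X_0]=1$ such that, with $\chi=\mathsf E[(Z-1)^2\mid X_0]^{1/2}$,*

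*(a) $\mathsf P\{Z\ne Z^\circ\}\le e^{-c/\delta}$;*

*(b) $\chi\le1/4$ and $\|\chi\|_4\le C\delta$;*

*(c) $\|Z-1-\Gamma\|_{4/3}\le C\delta^2$.*

*Proof.* Define the martingale differences $\Delta_t(z)=v_z(X_{t+1})-Pv_z(X_t)$. Their sum is
$$N(z)=\sum_{t<\tau}\Delta_t(z)=v_z(X_\tau)-v_z(X_0)+\sum_{t<\tau}(v_z-Pv_z)(X_t).$$
By (5), $\|N(z)\|_p\le Cp\tau|z|$ for $|z|\le c/(p\tau)$.

Let $\langle\cdot\rangle$ denote the average over the circle $|z|=2\varepsilon$. For analytic $f$, Cauchy's formula gives
$$|f(\zeta)|^2\le4\langle|f|^2\rangle,\qquad|\zeta|\le\varepsilon. \tag{7}$$
This lets us treat all values of the signal at once. Put
$$\Xi=2\big\langle|N(z)|^2+|v_z(X_\tau)-1|^2\big\rangle^{1/2},\qquad Y_t=\mathsf E[\Xi^2\mid\mathcal F_t].$$
Minkowski's inequality gives $\|\Xi\|_p\le Cp\delta$ for integers $2\le p\le c/\delta$.

Let $\sigma$ be the first $t<\tau$ with $Y_t>1/256$, and set $\sigma=\tau$ if there is none. Apply Doob's inequality to the submartingale $Y_t^{p/2}$, with $p=\lfloor c/\delta\rfloor$ and $c$ small. This gives
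$$\mathsf P\{\sigma<\tau\}\le(16\|\Xi\|_p)^p\le e^{-p}. \tag{8}$$

By (2), the ratio of $Pv_\zeta$ to $P^{\tau-t}v_\zeta$ lies in $[e^{-\delta},e^\delta]$ for $t<\tau$. By (7), $|P^{\tau-t}v_\zeta(X_t)-1|\le Y_t^{1/2}$. Hence
$$|Pv_{\zeta_t}(X_t)-1|\le2\delta+2Y_t^{1/2}, \tag{9}$$
and in particular $Pv_{\zeta_t}(X_t)\ge1/2$ when $t<\sigma$. Define
$$\xi_t=\mathbb I\{t<\sigma\}\frac{\Delta_t(\zeta_t)}{Pv_{\zeta_t}(X_t)},\qquad Z_t=\prod_{u<t}(1+\xi_u),\qquad Z=Z_\tau.$$
Then $\{Z_t\}$ is a positive martingale, and $Z=Z^\circ$ on $\{\sigma=\tau\}$. So (8) proves (a).

For (b), write $\alpha_t=\mathsf E[\xi_t^2\mid\mathcal F_t]$. By (7) and orthogonality of martingale differences,
$$\mathsf E\Big[\sum_{u\ge t}\alpha_u\Bigm|\mathcal F_t\Big]\le4\,\mathbb I\{t<\sigma\}\,Y_t\le\tfrac1{64}. \tag{10}$$
Let $G_t=\max_{u\le t}(Z_u-1)^2$ and $G_{-1}=0$. Summation by parts, (10) and Doob's inequality give
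$$\mathsf E\Big[\sum_tG_t\alpha_t\Bigm|X_0\Big]=\mathsf E\Big[\sum_t(G_t-G_{t-1})\sum_{u\ge t}\alpha_u\Bigm|X_0\Big]\le\tfrac1{64}\mathsf E[G_\tau\mid X_0]\le\tfrac1{16}\chi^2.$$
Since $Z_t^2\le2+2G_t$,
$$\chi^2=\mathsf E\Big[\sum_tZ_t^2\alpha_t\Bigm|X_0\Big]\le8\min(Y_0,\tfrac1{256})+\tfrac18\chi^2.$$
Thus $\chi^2\le16\min(Y_0,1/256)$, which proves (b).

For (c), write
$$Z-1-\Gamma=\sum_t\beta_t\Delta_t(\zeta_t)+\sum_t[\Delta_t(\zeta_t)-\zeta_t\Delta_t'(0)],\qquad \beta_t=\frac{\mathbb I\{t<\sigma\}Z_t}{Pv_{\zeta_t}(X_t)}-1. \tag{11}$$
We have $|\beta_t|\le\mathbb I\{\sigma<\tau\}+2|Z_t-1|+2|Pv_{\zeta_t}(X_t)-1|$. So (8), (9), part (b) and Doob's inequality give $\|\max_t|\beta_t|\|_2\le C\delta$.

Burkholder's inequality [15] states that, for $1<p<\infty$, a martingale and its square function have $L^p$ norms that agree up to factors depending only on $p$. With $p=4$ and (7), it gives
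$$\Big\|\sum_t\Delta_t(\zeta_t)^2\Big\|_2\le C\big\langle\|N(z)\|_4^2\big\rangle\le C\delta^2.$$
With $p=4/3$ and Hölder's inequality, it bounds the $L^{4/3}$ norm of the first sum in (11) by
$$C\,\big\|\max_t|\beta_t|\big\|_2\,\Big\|\Big(\sum_t\Delta_t(\zeta_t)^2\Big)^{1/2}\Big\|_4\le C\delta^2.$$

For the second sum, use Cauchy's estimates on the circle $|z|=r$, where $r=c/\tau\ge2\varepsilon$. Since $\Delta_t(0)=0$, the $t$th term is at most $2(\varepsilon/r)^2$ times the average of $|\Delta_t|$ on this circle. The terms are martingale differences, so the $L^2$ norm of their sum is at most $C\delta^2\max_{|z|=r}\|N(z)\|_2\le C\delta^2$. ∎

### C. Aggregate model

*Proof of Theorem 2.1 (i).* Since $\mu_0=\pi$, we may insert zeros at the start of the signal and assume $t=k\tau$. Divide time into blocks of length $\tau$. For block $j$, let $Q_j$ be the product of its controlled transition matrices, and let $Z^{(j)},\Gamma^{(j)}$ be the variables of Lemma 2.5.

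Define probability densities $f_j$ with respect to $\pi$ by $f_0=1$ and
$$f_{j+1}(X_\tau)=\mathsf E[f_j(X_0)Z^{(j)}\mid X_\tau].$$
The densities $\varphi_j=\Phi_{j\tau}/\pi$ of the linear model satisfy $\varphi_{j+1}(X_\tau)=\mathsf E[\varphi_j(X_0)+\Gamma^{(j)}\mid X_\tau]$.

The map $f\mapsto\mathsf E[f(X_0)\mid X_\tau]$ is the adjoint of $P^\tau$. On functions of mean zero its $L^2$ norm is at most $1/4$. Since $\|P^\tau-\Pi\|_\infty\le2$, Riesz–Thorin interpolation bounds its $L^{4/3}$ norm on these functions by $2^{-1/2}$.

Use the identity $fZ-1=(f-1)+(f-1)(Z-1)+(Z-1)$. By Lemma 2.5 (b),
$$\|f_{j+1}-1\|_2\le(\tfrac14+\tfrac14)\|f_j-1\|_2+C\delta,$$
so $\|f_j-1\|_2\le C\delta$ for all $j$. For $e_j=f_j-1-\varphi_j$, the same identity gives
$$\|e_{j+1}\|_{4/3}\le2^{-1/2}\|e_j\|_{4/3}+\|f_j-1\|_2\|\chi\|_4+\|Z^{(j)}-1-\Gamma^{(j)}\|_{4/3}.$$
Hence $\|e_j\|_{4/3}\le C\delta^2$ for all $j$. It follows that $|\gamma_t|\le\|\varphi_k\|_1\le C\delta$.

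Let $\nu_j=f_j\pi$. The distributions $\nu_jQ_j$ and $\nu_{j+1}$ are marginals of path distributions whose densities agree on $\{Z=Z^\circ\}$. By Cauchy–Schwarz,
$$\|\nu_jQ_j-\nu_{j+1}\|_{\rm TV}\le\|f_j(X_0)Z^{(j)}\|_2\,\mathsf P\{Z\neq Z^\circ\}^{1/2}\le Ce^{-c_1/\delta} \tag{12}$$
for an absolute constant $c_1>0$. Finally,
$$\mu_{k\tau}-\nu_k=\sum_{j<k}(\nu_jQ_j-\nu_{j+1})Q_{j+1}\cdots Q_{k-1}. \tag{13}$$
Therefore
$$|y_t-y^0-\gamma_t|\le\|e_k\|_1+\|\mu_{k\tau}-\nu_k\|_{\rm TV}\le C\delta^2+Cke^{-c_1/\delta}.$$
This is at most $C\delta^2$ when $k\le1+e^{c_1/(2\delta)}$. ∎

### D. Bounds for all time

To remove the restriction on $t$, we show that old terms in (13) are forgotten. Put $m=\tau\lceil\ell+1\rceil$. Since $|P^m(x,x')/\pi(x')-1|\le4^{-m/\tau}/\pi_{\min}$,
$$P^m(x,x')\ge\pi(x')/2\qquad\text{for all }x,x'. \tag{14}$$

**Proposition 2.6.** *Let $\delta\le c$ and $Q=P_{\zeta_0}\cdots P_{\zeta_{m-1}}$, where the signal takes at most $J$ values. For every $x$, the relative entropy satisfies*
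$$D\big(P^m(x,\cdot)\,\|\,Q(x,\cdot)\big)\le D_0:=C\min\{J(1+\delta\ell),\ (1+\delta\ell)^{3/2}\}.$$

*Proof.* Expectations are for the nominal chain started at $x$. By the data processing inequality, it suffices to bound
$$\sum_{t<m}\mathsf E\log\frac{Pv_{\zeta_t}(X_t)}{v_{\zeta_t}(X_{t+1})}. \tag{15}$$

We first pass to the finite horizon $T_0=21m$. Write $b=m/\tau$, so that $m\le e^{2b}$. By (2) and (14), $v_\zeta\ge e^{-\delta b}/2$. For $s\ge20m$ and $\delta\le1/2$, (6) then gives, at every state,
$$|v^{(s)}_\zeta/v_\zeta-1|\le8\cdot2^{-10b}\,\pi_{\min}^{-1/2}e^{\delta b}\le8\cdot2^{-10b}e^{b}\le\frac1{4m}.$$
So replacing $v_{\zeta_t}$ by $v_{\zeta_t}^{(T_0-t-1)}$ in (15) changes the sum by at most $1$.

Define
$$S=T_0+\sum_{u<T_0}\mathcal U(X_u)\in[T_0,2T_0],\qquad W^\zeta_t=\mathsf E[e^{\zeta S}\mid\mathcal F_t].$$
After the replacement, the ratio in (15) equals $W_t^{\zeta_t}/W_{t+1}^{\zeta_t}$. For a positive martingale $M$, let $\kappa_t(M)=\mathsf E[\log(M_t/M_{t+1})\mid\mathcal F_t]$. This is nonnegative, and telescoping gives
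$$\sum_{t<m}\mathsf E\kappa_t(M)\le\log(\max M/\min M). \tag{16}$$
It remains to bound $\sum_t\mathsf E\kappa_t(W^{\zeta_t})$. Put $R=1+4\varepsilon T_0\le C(1+\delta\ell)$. Summing (16) over the values of the signal gives the bound $J\varepsilon T_0\le JR$.

For the other bound, we write every $W^\zeta$ as a positive combination of one fixed family of martingales. With $a=\zeta+\varepsilon\in[0,2\varepsilon]$,
$$W_t^\zeta=\sum_{i\ge0}\frac{a^i}{i!}M^i_t,\qquad M_t^i=\mathsf E[S^ie^{-\varepsilon S}\mid\mathcal F_t].$$
Thus $W^\zeta_{t+1}/W^\zeta_t$ is a convex combination of the ratios $M^i_{t+1}/M^i_t$. The weights are averages of Poisson probabilities:
$$\frac{a^iM_t^i}{i!\,W^\zeta_t}=\frac{\mathsf E[e^{\zeta S}\,e^{-aS}(aS)^i/i!\mid\mathcal F_t]}{\mathsf E[e^{\zeta S}\mid\mathcal F_t]}\le\omega_i:=\max_{0\le\theta\le R}\frac{e^{-\theta}\theta^i}{i!}.$$
Convexity of $-\log$ gives $\kappa_t(W^\zeta)\le\sum_i\omega_i\kappa_t(M^i)$, and the right side does not depend on $\zeta$. Since $\max M^i/\min M^i\le2^ie^{\varepsilon T_0}$, (16) yields
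$$\sum_{t<m}\mathsf E\kappa_t(W^{\zeta_t})\le\sum_{i\ge0}\omega_i\,(i+R).$$
By Stirling's bound, $\omega_i\le i^{-1/2}$ for $i\ge1$, and $\omega_i\le(eR/i)^i\le2^{-i}$ for $i>6R$. The sum is therefore at most $CR^{3/2}$. ∎

*Proof of Theorem 2.1 (ii).* We may assume $D_0\ge1$. Let $B_x$ be the set of $x'$ with $Q(x,x')<e^{-16D_0}P^m(x,x')$. The negative terms in a relative entropy sum to at least $-1$, so
$$P^m(x,B_x)\le\frac{D_0+1}{16D_0}\le\frac18.$$
By (14), $\pi(B_x)\le1/4$. Any two rows of $Q$ therefore both dominate $e^{-16D_0}\pi/2$ on a set of $\pi$-measure at least $1/2$. Hence $Q$ contracts total variation distance by the factor $1-e^{-16D_0}/4$.

Apply this to each group of $m/\tau$ blocks in (13). The inserted zeros occur only in $Q_0$, which is in none of these groups. With (12), we obtain
$$\sup_k\|\mu_{k\tau}-\nu_k\|_{\rm TV}\le C(\ell+2)\exp(16D_0-c_1/\delta). \tag{17}$$

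Now suppose $\delta\le c\,\rho(\ell,J)$. If $\delta\ell\le1$, then $D_0\le C$. Otherwise,
$$\delta D_0\le C\min\{J\delta^2\ell,\ \delta^{5/2}\ell^{3/2}\}\le Cc^2.$$
In both cases $16D_0\le c_1/(2\delta)$ when $c$ is small. Also $\ell\le1+\delta^{-2}$. So (17) is at most $C\delta^2$, and (3) follows as in part (i). ∎

## III. A load that defers too long

This section proves Theorem 2.2. Fix $J\ge2$ and a large integer $n\ge J^3$. Let $K=\lceil An^2/J\rceil$, where the absolute constant $A\ge1$ is chosen at the end. Until then, no constant depends on $A$.

### A. Load model

The load is idle, running, or holding a booking. The idle state is $r_0$. The running states are $r_1,\dots,r_{2KJ}$, indexed by the remaining run time. We take $\mathcal U=1$ on the running states and $\mathcal U=0$ elsewhere.

A booking is a state $(k,i,u)$, with *rank* $1\le k\le K$, *type* $J<i\le2J$ and *age* $0\le u\le kJ$. For an integer $t$, let $[t]$ be the type congruent to $t$ modulo $J$. Define
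$$k^+=\min(k+1,K),\qquad s_k=\frac{k}{nJ^2},\qquad q_u=\frac{4^{-u/J}}{100J}.$$
The nominal transitions are as follows.

(i) From $r_l$, $l\ge1$, the load moves to $r_{l-1}$.

(ii) At $(k,i,u)$ with $u<kJ$, it is offered the new booking $(k^+,[i+u+1],0)$. It accepts with probability $q_u$, and otherwise moves to $(k,i,u+1)$.

(iii) At $(k,i,kJ)$ the booking *matures*. The load moves to $r_{ki}$ with probability $e^{-s_ki^2}$, and otherwise to $r_0$.

(iv) From $r_0$ it moves to $x\ne r_0$ with probability $g(x)$, and otherwise stays, where
$$g(r_l)=\frac{2^{-l/J}}{4J^2},\qquad g(k,i,u)=\frac{16^{-k}\,2^{u/J}}{16J^3}.$$

We use repeatedly that $2^{-1/J}\le1-1/(2J)$, and hence $\sum_{u\ge0}2^{-u/J}\le2J$. In particular, $g$ has mass at most $1/(2J)$ on the running states and at most $1/(56J)$ on the bookings. So $P(r_0,r_0)\ge1/2$, and the chain is irreducible and aperiodic. It has at most $CK^2J^2$ states.

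**Proposition 3.1.** *This load has $\tau\le17J$, $\ell\le CK$ and $1/4\le y^0\le4/5$.*

*Proof.* Let $\bar P$ be the restriction of $P$ to the states other than $r_0$. We check that
$$g\bar P\le\Big(1-\frac1{4J}\Big)g. \tag{18}$$

- At a booking $x$ of positive age, $g\bar P(x)\le2^{-1/J}g(x)$.
- A booking $x$ of age zero and rank $k'$ is entered from ranks $k\in\{k'-1,k'\}$ only, and from one type for each pair $(k,u)$. So $g\bar P(x)\le17g(x)\sum_u2^{u/J}q_u\le0.34\,g(x)$.
- The state $r_l$ receives at most $2^{-1/J}g(r_l)$ from $r_{l+1}$. It also receives at most $8^{-k}/(16J^3)$ from each mature booking with $ki=l$. There is at most one of these for each $k$, and it has $4^{-k}\le2^{-l/J}$. Their total is at most $g(r_l)/(4J)$.

This proves (18). Away from $r_0$ we have $\pi=\pi(r_0)\sum_{t\ge0}g\bar P^t$, and so
$$\pi(r_0)\,g\le\pi\le4J\,\pi(r_0)\,g. \tag{19}$$
Summing gives $\pi(r_0)\ge1/5$. Hence $y^0\le4/5$ and $\pi_{\min}\ge c\,16^{-K}J^{-3}$.

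By (19), the time-reversed chain $P^*$ moves to $r_0$ with probability at least $1/(4J)$ from every state. Thus $\|P^{*t}-\Pi\|_\infty\le2e^{-t/(4J)}$, while $\|P^{*t}-\Pi\|_1\le2$. Interpolation gives $\|P^t-\Pi\|_2\le2e^{-t/(8J)}$. So $\tau\le17J$, and $\ell\le CK$ because $K\ge J$.

The bookings have total probability at most $\pi(r_0)/14$, by (19). The running states have probability at least $\pi(r_0)\sum_ll\,g(r_l)$. Now
$$\sum_{l\ge1}l\,2^{-l/J}=\frac{2^{-1/J}}{(1-2^{-1/J})^2}\ge\frac{J^2}{\sqrt2\,(\log2)^2}>1.47J^2,$$
and the terms with $l>2KJ$ contribute at most $CK4^{-K}J^2$. For large $n$ the running states therefore have probability at least $0.36\,\pi(r_0)$. This gives $y^0\ge0.36/(0.36+15/14)>1/4$. ∎

### B. Response of an individual load

Let $\varepsilon=40/(nJ)$, so that $\delta\le680/n$. By (5) and $y^0\le4/5$, we have $\zeta-\eta_\zeta\ge\zeta/10$ on $[0,\varepsilon]$ when $n$ is large. For each type $j$ we can therefore choose $\zeta^{(j)}\in(0,\varepsilon]$ with
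$$\zeta^{(j)}-\eta_{\zeta^{(j)}}=\frac{2j}{nJ^2}. \tag{20}$$
The broadcast signal is $\zeta_t=\zeta^{([t])}$.

A load in state $(k,i,u)$ at time $t$ is called *in phase* if $[i+u+1]=[t]$. The type on offer then matches the current signal. Both transitions in (ii) keep the load in phase. Define
$$d_k=\min\{J,\ \sqrt{1+k/n}\}.$$

**Proposition 3.2.** *Under this signal, a load that is in phase at $(k,i,0)$ keeps this booking until it matures with probability at most*
$$\exp\{-c_2\,d_k\,(1+k/n)\},$$
*where $c_2>0$ is absolute.*

*Proof.* Fix a type $j$. Let $\eta$ and $v$ correspond to $\zeta^{(j)}$, with $v$ rescaled so that $v(r_0)=1$. Rescaling does not affect (1). Note that $0\le\eta J\le40/n$.

The eigenvector equation and (20) give $v(r_{ki})=e^{2s_kij}$. Consequently
$$e^{\eta}v(k,i,kJ)=e^{s_k(j^2-(i-j)^2)}+1-e^{-s_ki^2}.$$
The first term on the right is at least $1$, because $|i-j|<j$. So the right side lies between that term and twice that term. For $u<kJ$,
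$$e^\eta v(k,i,u)=(1-q_u)\,v(k,i,u+1)+q_u\,v(k^+,[i+u+1],0). \tag{21}$$

Put
$$\Lambda_k=\exp\{s_kj^2-\eta(kJ+1)\},\qquad\bar v_k=\frac1J\sum_iv(k,i,0).$$
For $n\ge100$ we have $1/2\le\Lambda_{k^+}/\Lambda_k\le2$. Since $\sum_uq_u\le1/50$, iterating (21) without its last term gives
$$v(k,j,0)\ge\tfrac{49}{50}\Lambda_k,\qquad\text{and so}\qquad v(k^+,j,0)\ge\Lambda_k/3. \tag{22}$$
Each type is offered once in $J$ consecutive steps, and $q_{u+J}=q_u/4$. Iterating (21) in full therefore gives
$$v(k,i,u)\le2\Lambda_ke^{\eta u-s_k(i-j)^2}+2Jq_u\,\bar v_{k^+}. \tag{23}$$

Comparison with a Gaussian integral shows that
$$\frac1J\sum_ie^{-s_k(i-j)^2}\le\min\Big\{1,\ \frac1J+2\sqrt{\frac nk}\Big\}\le\frac4{d_k}.$$
Averaging (23) over $i$ at $u=0$ gives $\bar v_k\le8\Lambda_k/d_k+\bar v_{k^+}/50$. Let $\beta=\max_kd_k\bar v_k/\Lambda_k$. Since $d_k\le d_{k^+}$, we obtain $\beta\le8+\beta/25$. Hence $\beta\le9$ and
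$$\bar v_{k^+}\le18\Lambda_k/d_k. \tag{24}$$

Suppose now that the load is in phase at $(k,i,u)$, with $u<kJ$, and that $j$ is the type on offer. By (1) and (22)–(24), the odds against accepting are at most
$$\frac{v(k,i,u+1)}{q_u\,v(k^+,j,0)}\le\frac6{q_u}e^{\eta(u+1)-s_k(i-j)^2}+\frac{108J}{d_k}. \tag{25}$$

Let $L_k=1+\lfloor k/(100n)\rfloor\le k$. Consider the ages $u<JL_k$ at which the offered type satisfies $|i-j|\ge J/4$. At these ages $s_k(i-j)^2\ge k/(16n)$ and $e^{\eta(u+1)}/q_u\le100Je^{2L_k}$. The first term in (25) is then at most
$$CJ\exp\Big(\frac k{50n}-\frac k{16n}\Big)\le\frac{CJ}{d_k}.$$
Since $d_k\le J$, each such offer is accepted with probability at least $c\,d_k/J$.

At most $2\lceil J/4\rceil-1$ types satisfy $|i-j|<J/4$, so at least $J/4$ do not. There are thus at least $JL_k/4$ such ages. The probability of declining at all of them is at most $\exp(-c\,d_kL_k/4)$. Finally, $L_k\ge(1+k/n)/101$. ∎

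### C. Response of the population

*Proof of Theorem 2.2.* Let $\{X_t\}$ be a single load driven by the signal, so that $y_t=\mathsf E\,\mathcal U(X_t)$.

Suppose $X_t=r_0$, and let $j=[t]$. By (1) and (22), the load moves to $(1,j,0)$ with probability
$$e^{-\eta}\,g(1,j,0)\,v(1,j,0)\ge cJ^{-3}\ge c/n.$$
It is then in phase. Each accepted offer raises its rank by one, up to $K$. By Proposition 3.2 and $d_k\ge1$, the probability that it makes this first move and reaches rank $K$ with no booking maturing is at least
$$\frac cn\prod_{k\ge1}\big(1-e^{-c_2(1+k/n)}\big)\ge\frac cn\exp\Big(-C\sum_{k\ge1}e^{-c_2k/n}\Big)\ge e^{-C_1n}.$$
The constant $C_1$ does not depend on $A$.

We have $K/n\ge An/J\ge J^2$, so $d_K=J$. Each in-phase booking of rank $K$ therefore matures with probability at most $e^{-c_2An}$. If it does not mature, it is replaced by another in-phase booking of rank $K$. Choose
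$$A=\max\{1,(C_1+3)/c_2\},\qquad T=\lceil e^{(C_1+2)n}\rceil.$$
With probability at least $1-Te^{-c_2An}\ge1/2$, none of the next $T$ bookings matures. Each lasts at least one step. Hence, for every $t$,
$$\mathsf P\{X_{t+1},\dots,X_{t+T}\ne r_0\mid X_t=r_0\}\ge\tfrac12e^{-C_1n}. \tag{26}$$

Let $I$ be any set of $T$ consecutive times. The events $\{X_t=r_0\text{ and }X_{t+1},\dots,X_{t+T}\ne r_0\}$, for $t\in I$, are disjoint. By (26), the expected number of visits to $r_0$ during $I$ is at most $2e^{C_1n}$. Every run lasts at most $2KJ$ steps and ends with a visit to $r_0$. For large $n$, therefore,
$$\sum_{t\in I}y_t\le2KJ\,(1+2e^{C_1n})\le e^{(C_1+1)n}\le Te^{-n}.$$
This is (4). The other assertions follow from Proposition 3.1 and the choices of $K$ and $\varepsilon$. ∎

The signal is open loop, so $y_t$ is also the expected consumption per load in a finite population of any size. The failure is thus not an effect of the mean-field limit. It does depend on time variation: by [1, Prop. II.3], any one of the values $\zeta^{(j)}$, held constant, gives steady-state consumption of at least $y^0$.

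## IV. Conclusions

The range of the LTI approximation is set by two exponentially small rates. By (12), loads leave the regime it describes at a rate of at most $Ce^{-c/\delta}$ per relaxation time. By Proposition 2.6, such departures are forgotten at a rate of at least $\exp\{-C(1+\delta\ell)^{3/2}\}$ per $O(\ell)$ relaxation times. The exponents balance when $\delta$ is of order $\ell^{-3/5}$, and Section III shows that this balance is attained.

The dependence on $\ell$ is a feature of the optimal design. Consider instead the myopic design of [4], in which $P_\zeta(x,x')$ is proportional to $P(x,x')e^{\zeta\mathcal U(x')}$. Its likelihood ratio and linear term satisfy $|Z^\circ-1|\le C\delta$ and $|Z^\circ-1-\Gamma|\le C\delta^2$ on every path. The argument of Section II-C then applies with $Z=Z^\circ$. For that design and its own linearization, (3) holds for all time whenever $\delta\le c$.

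Several questions are left open:

(i) Corollary 2.3 is a worst case over all relaxation times. The example attaining the exponent $3/5$ is not reversible, and its period and our bound on $\tau$ grow like $\ell^{1/5}$. Is the exponent the same for reversible loads, or for bounded $\tau$?

(ii) The constants have not been optimized, and the example was built to be extreme. Which structural conditions, such as those of the pool model, remove the dependence on $\ell$?

(iii) Theorem 2.2 uses a prescribed signal. Can the same loss of consumption occur when the BA uses PI feedback to track a small reference?

## Appendix

### Eigenvector estimates: Proof of Proposition 2.4

Let $h=p\tau$. The operator $P^h-\Pi=(P^\tau-\Pi)^p$ has $L^2$ norm at most $4^{-p}$ and $L^\infty$ norm at most $2$. Riesz–Thorin interpolation gives $\|P^h-\Pi\|_p\le1/8$.

For $i\le h$ we have
$$\widehat P_z^{\,i}f(x)=\mathsf E_x\Big[\exp\Big(z\sum_{t<i}\mathcal U(X_t)\Big)f(X_i)\Big].$$
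Hence $\|\widehat P_z^{\,i}-P^i\|_p\le e^{h|z|}-1\le a:=2h|z|$ when $h|z|\le1$.

Let $\mathcal B$ be the set of complex functions $f$ with $\pi(f)=1$ and $\|f-1\|_p\le1$. Define $F(f)=\widehat P_z^{\,h}f/\pi(\widehat P_z^{\,h}f)$. With $E=\widehat P_z^{\,h}-P^h$,
$$F(f)-1=\frac{(P^h-\Pi)(f-1)+Ef-\pi(Ef)}{1+\pi(Ef)}.$$
If $a$ is below a small absolute constant, then $\|F(1)-1\|_p\le3a\le1/2$, and $F$ has Lipschitz constant at most $1/8+Ca\le1/2$ on $\mathcal B$. So $F$ is a contraction of $\mathcal B$ into itself.

The iterates $F^r(1)$ are analytic in $z$ and converge uniformly. Their limit $v_z$ is analytic and satisfies $\|v_z-1\|_p\le6a$, which is the first bound in (5). For real $z$, the Perron–Frobenius theorem identifies this limit with the normalized Perron eigenvector.

Put
$$\lambda_z=\pi(\widehat P_zv_z)=1+\pi\big((e^{z\mathcal U}-1)Pv_z\big).$$
The identity $\widehat P_zv_z=\lambda_zv_z$ holds for real $z$, and hence on the whole disc. The third bound in (5) follows from this formula and the first bound with $p=2$. The second follows from $v_z-Pv_z=(1-\lambda_ze^{-z\mathcal U})v_z$.

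For (6), take $p=2$ and write $s=rh+i$ with $0\le i<h$. Then $\|v_\zeta^{(i)}-1\|_2\le3a$, so $v_\zeta^{(i)}\in\mathcal B$. Since $v_\zeta^{(s)}=F^r(v_\zeta^{(i)})$,
$$\|v_\zeta^{(s)}-v_\zeta\|_2\le2\cdot2^{-r}\le4\cdot2^{-s/(2\tau)}.\qquad ∎$$
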